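# TRACKING IN HEAVY-TAILED ADVERSARIAL BANDITS: OPTIMAL REGRET FOR EVERY NUMBER OF SWITCHES AT ONC## ABSTRACT

Claude

*Autonomous unpublished manuscript*

We consider $K$-armed bandits in which an oblivious adversary picks loss distributions with $\alpha$-th moment at most $\sigma^\alpha$. Against a fixed action, the minimax regret over $T$ rounds has order $\sigma K^{1-1/\alpha}T^{1/\alpha}$. We give one algorithm that attains this rate and, for each fixed $\alpha\in(1,2)$, has regret $O(\sigma((S+1)K)^{1-1/\alpha}T^{1/\alpha})$ against every action sequence with $S$ switches. It knows neither $S$ nor $T$. The bound has no logarithmic factor, and we prove a matching lower bound. To our knowledge, this rate was not previously available even for known $S$, and near-optimal adaptation to $S$ against an adversary was known only for bounded losses. At $\alpha=2$, our bound carries a polylogarithmic factor when $S\ge1$. Applications cover Huber contamination and drifting means.

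## 1 INTRODUCTION

In an adversarial bandit problem, a learner repeatedly selects one of $K$ actions and sees only the loss of that action. When losses are heavy-tailed and may be negative, the advantage of an action can be hidden in rare, large observations.

The paper *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy*, cited below as [FTPL], proves a regret bound of $O(\sigma K^{1-1/\alpha}T^{1/\alpha}\sqrt{\ln K})$ under a moment condition alone. Zhao et al. (2025) later reached the minimax rate, so the order of the regret against a fixed action is settled.

When distributions change, however, every fixed action may be poor. A stronger benchmark is a sequence of actions that switches $S$ times. Competing with all such sequences without knowing $S$ was long open even for losses in $[0,1]$. Zhang (2026) recently resolved that case up to logarithmic factors. We ask whether heavy tails permit the same adaptation, and whether the logarithms are needed.

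**Our contributions.**

**(i)** In the model of [FTPL], a single algorithm is minimax optimal for all $S$ and $T$ simultaneously, up to a constant depending only on $\alpha\in(1,2)$ (Theorems 1 and 2).

**(ii)** For $S=0$ and all $\alpha\in(1,2]$, the same algorithm has regret $O(\sigma K^{1-1/\alpha}T^{1/\alpha})$ with an absolute constant. Theorem 1 therefore contains the bound of [FTPL], without its $\sqrt{\ln K}$ factor.

**(iii)** For $\alpha<2$, we obtain optimal switching regret under Huber contamination (Section 8) and a logarithm-free dynamic regret bound under unknown drift (Section 9).

## 2 RELATED WORK

**Heavy-tailed Bandits.** Bubeck et al. (2013) introduced the stochastic problem. For adversarial losses, Huang et al. (2022) obtained the optimal rate under truncated non-negativity. This condition was removed by [FTPL], Cheng et al. (2024) and Zhao et al. (2025). All of these compare with a fixed action. Genalti et al. (2025) study change detection in piecewise-stationary heavy-tailed bandits. We borrow probability-dependent skipping from Huang et al. (2022), and a bonus that offsets its bias from Zhao et al. (2025).

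**Switching Regret.** For bounded losses and known $S$, Exp3.S has regret $O(\sqrt{(S+1)KT\ln(KT)})$ (Auer et al., 2002). Randomly scheduled exploration adapts to an unknown number of changes in stochastic environments (Auer et al., 2019; Wei & Luo, 2021). Here, by contrast, the distributions may change in every round. Against adaptive adversaries, optimal adaptation to $S$ is impossible (Marinov & Zimmert, 2021).

The closest work is Zhang (2026), who obtains $\widetilde O(\sqrt{(S+1)KT})$ for all $S$ against oblivious losses in $[0,1]$. Our broad plan follows that work: a slow learner is accompanied by randomized fast subroutines whose advantage over it is measured. Our subroutine uses implicit normalization, as in Audibert & Bubeck (2009).

## 3 PROBLEM SETUP

There are $K\ge2$ actions and $T\ge K$ rounds. The adversary fixes distributions $P_{t,i}$ in advance. The losses $\ell_{t,i}\sim P_{t,i}$ are independent across rounds and have means $\mu_{t,i}$.

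**Assumption 1** (Heavy-Tailed Losses)**.** For known $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E|\ell_{t,i}|^\alpha\le\sigma^\alpha$ for all $t,i$.

In round $t$, the learner plays $a_t$ and observes $\ell_{t,a_t}$. Its regret against a fixed sequence $u\in[K]^T$ is
$$R_T(u):=\mathbb E\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,u_t}).$$
A *switch* is a round $t\ge2$ with $u_t\ne u_{t-1}$. The regret in [FTPL] is the maximum of $R_T(u)$ over sequences with no switch.

## 4 MAIN RESULTS

Let $\Lambda:=\min\{1/(2-\alpha),\ \ln(2T)\}$, with $1/0=\infty$.

**Theorem 1** (Regret Guarantee of Algorithm 2)**.** *There is an absolute constant $c_0$ such that the following holds under Assumption 1. Algorithm 2, given only $K,\alpha,\sigma$, satisfies*
$$R_T(u)\le\sigma K^{1-1/\alpha}T^{1/\alpha}\left(245+c_0\Lambda^5S^{1-1/\alpha}\right)$$
*for every $T\ge K$, every $S\ge0$, and every $u$ with at most $S$ switches.*

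**Theorem 2** (Lower Bound)**.** *Suppose $(S+1)K\le T$. For every algorithm, even one that knows $S$ and $T$, there are distributions satisfying Assumption 1 and a sequence $u$ with at most $S$ switches such that*
$$R_T(u)\ge\tfrac1{16}\,\sigma\big((S+1)K\big)^{1-1/\alpha}T^{1/\alpha}.$$

*Remark* 1. For fixed $\alpha<2$, the bounds match in $\sigma,K,S$ and $T$. If $(S+1)K>T$, Theorem 2 with fewer switches shows that the trivial bound $2\sigma T$ has the right order.

*Remark* 2. At $\alpha=2$ and $S\ge1$, a factor $\ln^5(2T)$ separates the bounds. We claim no improvement over Zhang (2026) for bounded losses. The constant $c_0$ is very large and has not been optimized.

**Comparison with the state of the art.** The first three rows take $\sigma=1$ and fix $\alpha\in(1,2)$.

| Work | Losses | Comparator | Regret |
|---|---|---|---|
| [FTPL] | heavy-tailed | $S=0$ | $O(K^{1-1/\alpha}T^{1/\alpha}\sqrt{\ln K})$ |
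| Zhao et al. (2025, Table 1) | heavy-tailed | $S=0$ | $O(K^{1-1/\alpha}T^{1/\alpha})$ |
| **Theorem 1** | heavy-tailed | all $S$ at once | $O(((S+1)K)^{1-1/\alpha}T^{1/\alpha})$ |
| Zhang (2026) | in $[0,1]$ | all $S$ at once | $\widetilde O(\sqrt{(S+1)KT})$ |

In Sections 5–7 we divide all losses by $\sigma$, so that $\sigma=1$.

## 5 CHALLENGES FROM SWITCHING AND USEFUL INSIGHTS

This section is motivation only. It describes three sources of logarithmic factors and how we avoid them.

**Reviving an abandoned action.** Suppose an action is played with probability $w$ and its observations are skipped beyond a threshold $r$. Bias and variance cost about $wr^{1-\alpha}$ per round, and doubling $w$ requires a cumulative advantage of about $r/w$. For rarely played actions we keep $wr^{1-\alpha}$ constant. Then $r/w\propto r^{2-\alpha}$, so the costs of successive doublings form a geometric series when $\alpha<2$.

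**Trying many speeds.** A fast learner is expensive when the environment is quiet, and equal budgets for all speeds cost a logarithm. We instead start fast learners rarely and let them continue while they earn credit over a slow learner. If the slow learner's regret is large, many starting times lead to a run that lasts until the block ends.

**Short bursts.** Rare starts can miss regret that is concentrated in time. We therefore also start short, cheap runs, which are promoted when they succeed. Their total cost is again a geometric series when $\alpha<2$.

## 6 ALGORITHM DESIGN

**The tracker.** Given $x>1$, put $\theta=x^{1-\alpha}$. For $r\ge1$, define
$$w(r)=\frac1K\begin{cases}(r/x)^{\alpha-1},&r\le x,\\(r/x)^2,&r\ge x,\end{cases}\qquad z(r)=4\int_r^\infty\frac{ds}{w(s)}.$$
The map $z$ is a decreasing bijection from $[1,\infty)$ onto $(0,z(1)]$. Integration gives
$$z(x)=4Kx,\qquad z(1)\le4Kx\big(1+\min\{1/(2-\alpha),\ln x\}\big).\tag{1}$$

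---

**Algorithm 1** Track($x$), in *full* or *partial* mode

Initialize $r_i=x$ for all $i\in[K]$. Each step proceeds as follows.

1. Draw $J=i$ with probability $w(r_i)$, and $J=\emptyset$ with the remaining probability. Receive a signal $Y$.
2. Put $r_i^+=r_i$ for $i\ne J$. If $J\ne\emptyset$, put
$$\zeta=Y\,\mathbb I\{|Y|\le r_J\}+r_J^{1-\alpha},\qquad r_J^+=\frac{r_J}{1-\zeta/(4r_J)}.$$
3. Let $r_i(\nu)=z^{-1}(\min\{z(r_i^+)+\nu,\ z(1)\})$, and solve $\sum_iw(r_i(\nu^*))=1$.
4. Take $\nu=\nu^*$ in full mode and $\nu=\max\{\nu^*,0\}$ in partial mode.
5. Set $r_i\leftarrow r_i(\nu)$ and report the *credit* $c=(1-\theta)\nu$.

---

In full mode the weights sum to one. In partial mode they sum to at most one, and credit is nonnegative.

**Block parameters.** Time is divided into blocks. For a block of nominal length $L$, define
$$B=K^{1-1/\alpha}L^{1/\alpha},\qquad Q=\big\lceil1000\min\{1/(2-\alpha),\ln L\}\big\rceil\ge1000,$$
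$$y_k=KQ^k,\qquad n_k=KQ^{\alpha k},\qquad\theta_k=y_k/n_k\qquad(k\ge0).$$
The slow learner, called the *anchor*, is Track($B/K$) in full mode. There is also a *scout* $m$ for every $m\ge1$ with $n_m\le L$, or equivalently $y_m\le B$.

**Scouts.** Scout $m$ has an integer *level* $k\ge0$, initially zero. Write $\bar k=\min\{k,m\}$. Whenever the scout moves to a level $k\ge1$, it starts a fresh Track($Q^{\bar k}$) in partial mode. The period until its next move is a *stage* of *size* $y_{\bar k}$.

For $1\le j\le m$, put
$$\pi_{m,j}=Q^{-5}(Q-5)^{j-m}\,n_m/L,\qquad\rho_{m,j}=2Q\,\pi_{m,j}/n_{j-1}.$$
A level update applies the first of these rules that produces a move.

- *Wake-up.* Toss independent coins with probabilities $\rho_{m,1},\dots,\rho_{m,m}$. If a coin $j>k$ succeeds, move to the largest such $j$.
- *Promotion.* If $k\ge1$ and the stage has total credit at least $Q^2y_{\bar k}$, move to $k+1$.
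- *Timeout.* If $k\ge1$, move to $k-1$ with probability $1/n_{\bar k}$.

---

**Algorithm 2** Anchor with Scouts

Set $L=2K$. Repeat the following block, each time with a fresh anchor and fresh scouts.

1. In round $t$, let $q_t$ be the anchor's distribution, and toss a fair coin.
2. **Heads (anchor round).** The anchor makes a step. Play its draw $J$ and give it the signal $-\ell_{t,J}$.
3. **Tails (scout round).** Offer the round to scouts $1,2,\dots$ in order, stopping at the first with positive level. That scout *takes* the round, and its tracker makes a step with draw $J$.
   - If $J\ne\emptyset$, then with probability $1/2$ play $J$ and give the signal $-\ell_{t,J}$.
   - Otherwise, play a fresh $a_t\sim q_t$ and give the signal $+\ell_{t,a_t}$.
   - If no scout takes the round, play from $q_t$ and discard the observation.
   - Finally, every scout that was offered the round updates its level.
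4. If the scouts' total credit in the block has reached $140B$, raise an *alarm*, end the block, and halve $L$. If $L$ rounds pass without an alarm, end the block and double $L$.

---

A block with $L=2K$ has no scouts, so $L$ never falls below $2K$. By (1), every tracker in a block satisfies
$$z(1)\le QKx.\tag{2}$$

## 7 ANALYSIS

The lemmas in this section are proved in Appendix A. In the first, $t$ counts the steps of one tracker, and $w_t$ is its vector of weights.

**Lemma 1** (Tracker)**.** *Suppose that, given the past and $J_t=i$, the signal has a fixed mean $g_{t,i}$ and $\alpha$-th absolute moment at most one. Then Algorithm 1 is well defined and $|c_t|\le z(1)$. For every bounded stopping time $\kappa$,*
$$\mathbb E\sum_{t\le\kappa}\big(c_t-\langle w_t,g_t\rangle-9\theta\big)\le8Kx.\tag{3}$$
*For every fixed sequence $u$, conditionally on the past before step $s$,*
$$\mathbb E\sum_{t=s}^{\kappa}\big(g_{t,u_t}-c_t-\theta-z(1)\,\mathbb I\{t>s,\ u_t\ne u_{t-1}\}\big)\le z(r_{s,u_s}).\tag{4}$$

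Now fix $u$, condition on the history before a block, and number its rounds from one. We use the following notation.

- $\tau$ is the block's last round, cut off at the horizon if necessary.
- $S_\tau$ is the number of switches of $u$ in rounds $2,\dots,\tau$.
- $C$ is the scouts' total credit through round $\tau$.
- $\Sigma$ is the total size of the stages begun by the end of round $\tau$.
- $b_t=\langle q_t,\mu_t\rangle$, and $g_{t,i}=(b_t-\mu_{t,i})/2\in[-1,1]$.

A scout's signal given $J=i$ has mean $g_{t,i}$ and $\alpha$-th moment at most one. When a scout with weights $w_t$ takes round $t$, the learner's expected loss is $b_t-\langle w_t,g_t\rangle$. In every other round it is $b_t$. Hence the regret in the block equals
$$\underbrace{\mathbb E\sum_{t\le\tau}(b_t-\mu_{t,u_t})}_{\text{ANCHORREG}}\;-\;\underbrace{\mathbb E\sum_{t\le\tau,\ t\text{ taken}}\langle w_t,g_t\rangle}_{\text{SCOUTGAIN}}.\tag{5}$$

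**Use of obliviousness.** Give the anchor and each scout independent randomness, including separate copies of the loss table. Only one loss is observed per round, so the law of the actions is unchanged. For the analysis, continue the block for all $L$ rounds, ignoring any alarm. Beyond the horizon, use zero losses and a constant comparator.

The rounds offered to scout $m$ and the vectors $g_t$ do not depend on that scout's randomness. Whenever we study one scout, we condition on all other randomness. Its offered rounds and the $g_t$ are then fixed, and $\tau$ is still a stopping time. The same device applies to the anchor.

### 7.1 BOUNDING THE SCOUT GAIN

The scouts cost little, and an alarm certifies a gain in expectation.

**Lemma 2.** *We have $\mathbb E\Sigma\le(2\,\mathbb EC+8B)/Q$ and* SCOUTGAIN $\ge70B\,\mathbb P(\text{alarm})-B$.

### 7.2 BOUNDING THE ANCHOR REGRET

#### 7.2.1 SHORT BLOCKS

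**Lemma 3.** ANCHORREG $\le34B+2QB\,\mathbb ES_\tau$.

#### 7.2.2 LONG BLOCKS

In a long block, paying $2QB$ per switch is too much. We show instead that an alarm occurs before the anchor's expected regret becomes large.

Fix scout $m$ and consider only the rounds offered to it. An *interval* is a fixed set of consecutive offered rounds. Its *moments* are its beginning and the ends of its rounds. Define the *net gain*
$$\tilde g_t=g_{t,u_t}-Qy_m\,\mathbb I\{u_t\text{ differs from its value at the preceding offered round}\}\le1,$$
with no penalty in the first offered round. Write $\tilde g(I)=\sum_{t\in I}\tilde g_t$, and put
$$h_k=2Q^3y_k,\qquad N=\lceil2Q^5L/n_m\rceil,\qquad H=N(h_m+1)\le9Q^8L\theta_m.$$
Lemmas 4–6 hold conditionally on any history of the scout before $I$.

**Lemma 4** (Progress)**.** *If a stage of size $y_k$ is running at the beginning of $I$ and $\tilde g(I)\ge h_k$, then it is still running at the end of $I$ with probability at most $1/Q$.*

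**Lemma 5** (Climbing)**.** *If $1\le k\le m$ and $\tilde g(I)\ge h_k$, then with probability at least $\pi_{m,k}$ the level is at least $k$ at some moment of $I$.*

**Lemma 6** (Persistence)**.** *If $\tilde g(I)\ge H$, then with probability at least $1/4$ the scout takes every round offered to it after $I$.*

By (4), net gain in taken rounds turns into credit, and the alarm caps the credit. This leads to the following bound.

**Lemma 7.** *For every scout $m$,* ANCHORREG $\le150Q^8L\theta_m+8Qy_m\,\mathbb ES_\tau$.

### 7.3 SUMMING OVER BLOCKS

*Proof of Theorem 1.* For every real $x\ge1$, we claim that
$$\text{ANCHORREG}\le34B+150Q^9Lx^{1-\alpha}+8QKx\,\mathbb ES_\tau.$$
If $Kx\ge B$, use Lemma 3. If $x<Q$, use the trivial bound $2L$. Otherwise, choose $m\ge1$ with $Q^m\le x<Q^{m+1}$. Then $y_m\le Kx<B$, so scout $m$ exists. Also $\theta_m\le Qx^{1-\alpha}$, so Lemma 7 proves the claim.

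By (5) and Lemma 2, the regret in the block is at most
$$\mathbb E\big[35B(1-2\,\mathbb I\{\text{alarm}\})+150Q^9Lx^{1-\alpha}+8QKxS_\tau\big].\tag{6}$$

Among blocks of nominal length $L$ begun by round $T$, let $D_L$ count those that raise an alarm by round $T$, and let $U_L$ count the others. Moves between $L$ and $2L$ alternate in direction, starting upward. Thus
$$D_{2L}\le U_L\le D_{2L}+1.$$
Every nominal length is at most $2T$. Apart from the last block, each block without an alarm runs for its whole nominal length. Therefore
$$\sum_LL(U_L+D_L)\le3\sum_LLU_L\le9T.$$
Writing $B_L$ for the value of $B$ at length $L$, and summing over the lengths $2K,4K,\dots$, we also have
$$\sum_LB_L(U_L-D_L)\le\sum_LB_L(U_L-D_{2L})\le\sum_{L\le2T}B_L\le7K^{1-1/\alpha}T^{1/\alpha}.$$

Every block has $Q\le\bar Q:=\lceil1000\Lambda\rceil$. Summing (6) gives
$$R_T(u)\le245K^{1-1/\alpha}T^{1/\alpha}+1350\,\bar Q^9Tx^{1-\alpha}+8\bar QKxS.$$
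For $S=0$, let $x\to\infty$. For $KS>T$, the bound $R_T(u)\le2T$ suffices. Otherwise, take $x^\alpha=\bar Q^8T/(KS)$. The last two terms then total
$$1358\,\bar Q^{1+8/\alpha}(KS)^{1-1/\alpha}T^{1/\alpha}.$$
Finally, $1+8/\alpha\le5+4(2-\alpha)$. Since $\bar Q\le1001/(2-\alpha)$, the factor $\bar Q^{2-\alpha}$ is bounded by an absolute constant. Hence $\bar Q^{1+8/\alpha}=O(\Lambda^5)$. $\square$

## 8 SWITCHING REGRET WITH HUBER CONTAMINATION

Suppose each observation is replaced, independently with a known probability $\beta\in(0,1]$, by a draw from an arbitrary distribution fixed in advance for that round and action. Regret refers to the clean means.

**Corollary 1.** *For fixed $\alpha\in(1,2)$, one algorithm achieves, for all $T\ge K$ and all $u$ with at most $S$ switches,*
$$R_T(u)=O\big(\sigma((S+1)K)^{1-1/\alpha}T^{1/\alpha}+\sigma T\beta^{1-1/\alpha}\big).$$

*Proof.* Replace each observation of magnitude above $r=\sigma\beta^{-1/\alpha}$ by zero. The result has $\alpha$-th moment at most $\sigma^\alpha+\beta r^\alpha=2\sigma^\alpha$. Its mean is within $\sigma^\alpha r^{1-\alpha}+2\beta r=3\sigma\beta^{1-1/\alpha}$ of the clean mean. Apply Theorem 1 with scale $2\sigma$. Returning to the clean means adds at most $6\sigma T\beta^{1-1/\alpha}$. $\square$

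*Remark* 3. Both terms are necessary when $(S+1)K\le T$. The first is covered by Theorem 2. For the second, Theorem 3 of [FTPL] gives a lower bound of $\Omega(\sigma T\beta^{1-1/\alpha})$ against a fixed action.

## 9 DYNAMIC REGRET WITH UNKNOWN DRIFT

Following Besbes et al. (2014), measure drift by $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$.

**Corollary 2.** *For fixed $\alpha\in(1,2)$, Algorithm 2, which does not know $V$, satisfies*
$$\mathbb E\sum_{t=1}^T\big(\mu_{t,a_t}-\min_i\mu_{t,i}\big)=O\Big(\sigma K^{1-\frac1\alpha}T^{\frac1\alpha}+(\sigma T)^{\frac{\alpha}{2\alpha-1}}(KV)^{\frac{\alpha-1}{2\alpha-1}}\Big).$$

*Proof.* Cut the horizon into at most $S+1$ intervals of length at most $\lceil T/(S+1)\rceil$. On each, let $u$ follow an action that is best in its first round. The total mean loss of $u$ exceeds $\sum_t\min_i\mu_{t,i}$ by at most $2TV/(S+1)$. Apply Theorem 1 with $S=\lfloor((V/\sigma)^\alpha(T/K)^{\alpha-1})^{1/(2\alpha-1)}\rfloor$. $\square$

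## 10 CONCLUSION

For every $\alpha\in(1,2)$, one algorithm attains the minimax order of regret against all switching comparators in heavy-tailed adversarial bandits. Ignorance of $S$ and $T$ costs only a constant factor. We leave open whether any logarithmic factor is necessary at $\alpha=2$.

# Appendix

## A OMITTED DETAILS IN SECTION 7

### A.1 THE TRACKER

*Proof of Lemma 1.* Write $r=r_J$ and $r^+=r_J^+$. Since $r\ge1$,
$$-2(r-1)\le-r+1/r\le\zeta\le2r.$$
Thus $\zeta/(4r)\le1/2$ and $r^+\ge r+\zeta/4\ge1$.

The function $F(\nu)=\sum_iw(r_i(\nu))$ is continuous and nonincreasing for $\nu>-\min_iz(r_i^+)$. It tends to infinity at the left endpoint and equals $Kw(1)=\theta<1$ at $\nu=z(1)$. So $\nu^*$ exists and $|\nu^*|\le z(1)$.

**The signal update.** Skipping changes the mean of the signal by at most $r^{1-\alpha}$. Given the past and $J=i$, we therefore have
$$g_i\le\mathbb E\zeta\le g_i+2r^{1-\alpha},\qquad\mathbb E\zeta^2\le4r^{2-\alpha}.$$
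The function $w(s)/s^2$ is nonincreasing. For either sign of $\zeta$, this gives
$$z(r^+)-z(r)\le-\frac{4r^2}{w(r)}\int_r^{r^+}\frac{ds}{s^2}=-\frac{\zeta}{w(r)}.$$
Averaging over $J$ yields, for every $i$,
$$\mathbb E[z(r_i^+)-z(r_i)]\le-g_i.\tag{7}$$
Also, $4(r^+-r)\le\zeta+\zeta^2/(2r)$ and $w(r)r^{1-\alpha}\le\theta(1/K+w(r))$. Hence
$$\mathbb E\sum_i4(r_i^+-r_i)\le\sum_iw(r_i)\big(g_i+4r_i^{1-\alpha}\big)\le\langle w,g\rangle+8\theta.\tag{8}$$

**Proof of (3).** Let $W=\sum_i\big(4r_i+(\theta/K)z(r_i)\big)\ge0$. Initially $W\le8Kx$. By (7), (8) and $|g_i|\le1$, the signal update raises $W$ by at most $\langle w,g\rangle+9\theta$ in expectation.

Along the path $r_i(\nu)$ we have $dW/d\nu=\theta-F(\nu)$. This remains valid when some coordinates are held at $1$, because $w(1)=\theta/K$. If the chosen $\nu$ is positive, then $F\ge1$ on $[0,\nu]$. If it is negative, then $F\le1$ on $[\nu,0]$. In both cases, normalization changes $W$ by at most $-(1-\theta)\nu=-c$. Optional stopping gives (3).

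**Proof of (4).** Put $Z_t=z(r_{t+1,u_t})\ge0$. By (7) and the definition of $r_i(\nu)$,
$$\mathbb E[Z_t+g_{t,u_t}-\nu_t\mid\text{past}]\le z(r_{t,u_t}).$$
For $t>s$, the right side is at most $Z_{t-1}+z(1)\mathbb I\{u_t\ne u_{t-1}\}$. Sum up to $\kappa$, multiply by $1-\theta$, and use $(1-\theta)g_{t,u_t}\ge g_{t,u_t}-\theta$. $\square$

Because of timeouts, the expected number of remaining steps in a stage of size $y_k$ is always at most $n_k$. Since $\theta_kn_k=y_k$, (2) and (4) give the following for a scout. Conditionally on any moment of such a stage, and summing up to any stopping time no later than its end,
$$\mathbb E\sum\tilde g_t\le\mathbb E\sum c_t+(Q+1)y_k.\tag{9}$$

### A.2 OMITTED DETAILS IN SECTION 7.1

*Proof of Lemma 2.* Give scout $m$ at level $k$ the potential $\sum_{j=1}^{k-1}y_{\min\{j,m\}}$. Consider the sum of all potentials and the sizes of all stages begun so far. It starts at zero and changes as follows.

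- A timeout leaves it unchanged.
- A promotion from a stage of size $y$ raises it by at most $2Qy$. This is at most $2/Q$ times that stage's credit.
- A wake-up to level $j$ raises it by at most $2y_j$.

Consequently,
$$\mathbb E\Sigma\le\frac2Q\,\mathbb EC+2L\sum_m\sum_{j\le m}\rho_{m,j}y_j.$$

We have $\rho_{m,j}y_j\le2Q^3\pi_{m,j}\theta_j=2Q^3\pi_{m,m}\theta_m\,\omega^{m-j}$, where
$$\omega=\frac{Q^{\alpha-1}}{Q-5}\le Q^{-(2-\alpha)}e^{6/Q}.$$
We claim that $\sum_{j=1}^m\omega^{m-j}\le Q$. If $Q\ge1000/(2-\alpha)$, then $\omega\le1-1/Q$, which suffices. Otherwise $m\le\ln L\le Q/1000$, and each of the $m$ terms is at most $2$.

Scout $m$ therefore contributes at most $4Q^4L\pi_{m,m}\theta_m=4y_m/Q$ to the wake-up term. Since $\sum_my_m\le2B$, the first assertion follows.

By (3), a stage of size $y_k$ has expected gain at least its expected credit minus $8y_k+9\theta_kn_k=17y_k$. Summing over stages gives
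$$\text{SCOUTGAIN}\ge\mathbb EC-17\,\mathbb E\Sigma\ge\tfrac12\mathbb EC-B.$$
To finish, note that $C\ge140B\,\mathbb I\{\text{alarm}\}$. $\square$

### A.3 OMITTED DETAILS IN SECTION 7.2

The fair coin of round $t$ is independent of $b_t$ and of the event $\{t\le\tau\}$. Thus
$$\text{ANCHORREG}=2\,\mathbb E\sum_{\text{anchor rounds }t\le\tau}(b_t-\mu_{t,u_t})=4\,\mathbb E\sum_{\text{scout rounds }t\le\tau}g_{t,u_t}.\tag{10}$$

*Proof of Lemma 3.* The anchor has signal means $-\mu_{t,i}$, with $Kx=B$, $\theta=B/L$ and initial value $z(x)=4B$. It makes at most $L/2$ steps in expectation. Adding (3) and (4) bounds the expected sum over anchor rounds by $12B+5B+QB\,\mathbb ES_\tau$. Now apply (10). $\square$

*Proof of Lemma 4.* Remove from $I$ a prefix, possibly empty, of minimal net gain. The remaining interval $I'$ has $\tilde g(I')\ge h_k$, and all its prefixes have nonnegative net gain.

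Condition on a history in which the stage is still running at the beginning of $I'$. Apply (9) until the stage or $I'$ ends. The stage's total credit is at most $Q^2y_k+Qy_k$, including the last increment. If $p$ is the probability that the stage outlasts $I'$, then
$$p\,h_k\le(Q^2+2Q+1)y_k\le2Q^2y_k.$$
Hence $p\le1/Q$. $\square$

*Proof of Lemma 5.* Write $\pi_k=\pi_{m,k}$ and use induction on $k$.

Suppose first that $|I|\ge n_{k-1}/Q$. Wake-up coin $k$ succeeds during $I$ with probability at least $1-e^{-2\pi_k}\ge\pi_k$, which proves the claim. This case covers $k=1$, because $|I|\ge\tilde g(I)\ge h_1\ge n_0$.

Now suppose $|I|<n_{k-1}/Q$, so that $k\ge2$. Cut $I$ greedily into pieces, closing a piece when its net gain first reaches $h_{k-1}$. Each closed piece has net gain below $h_{k-1}+1$. Since $h_k\ge(Q-1)(h_{k-1}+1)$, at least $Q-1$ pieces are closed.

Apply the induction hypothesis successively to the first $Q-2$ pieces. The level is at least $k-1$ at some moment in them with probability at least
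$$1-(1-\pi_{k-1})^{Q-2}\ge(Q-2)(1-1/Q)\,\pi_{k-1},$$
where we used $\pi_{k-1}\le Q^{-5}$.

Condition on the history at the first such moment. If the level is at least $k$, we are done. Otherwise a stage of level $k-1$ is running. It times out within $I$ with probability at most $|I|/n_{k-1}\le1/Q$. By Lemma 4, it outlasts piece $Q-1$ with probability at most $1/Q$. In every other case it ends within $I$ by an upward move.

The overall probability is therefore at least
$$(1-2/Q)(Q-2)(1-1/Q)\,\pi_{k-1}\ge(Q-5)\pi_{k-1}=\pi_k.\qquad\square$$

*Proof of Lemma 6.* Greedy cutting gives consecutive pieces $I_1,\dots,I_N$ of $I$, each with net gain at least $h_m$. Let $I_{N+1}$ consist of all later offered rounds. Put $d_a=|I_a|/n_m$, so that $\sum_ad_a\le L/n_m$.

**Finding a good starting piece.** Call $a\le N$ *good* if
$$d_a+\dots+d_b\le(b-a+1)/Q\qquad\text{for all }a\le b\le N+1.$$
We count good indices by the covering argument of Riesz's rising sun lemma. Take the first bad index $a$ and a violating range $[a,b]$, and repeat after $b$. The resulting ranges are disjoint and cover all bad indices. Their total size is at most $Q\sum_ad_a\le QL/n_m$.

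Thus at least $N-QL/n_m\ge1/\pi_{m,m}$ indices are good. By Lemma 5, with probability at least $1-1/e$ the level is at least $m$ at some moment of a good piece. Condition on the history at the first such moment, and let $I_a$ be the first good piece containing it. It remains to show that the level stays at least $m$ with probability at least $1/2$.

**Bounding later setbacks.** For $j\ge a$, let $X_j$ count the subsequent timeouts in $I_j$ from levels at least $m$. For $a<j\le N$, let $E_j$ indicate that a single stage of level at least $m$ runs at both the beginning and the end of $I_j$. Set $E_a=E_{N+1}=0$ and $\xi_j=E_j+2X_j$.

In each round, such a timeout has conditional probability at most $1/n_m$. Also, $E_j=1$ forces $X_j=0$. Together with Lemma 4, this gives
$$\mathbb E[16^{\xi_j}\mid\text{past}]\le16/Q+(1+255/n_m)^{|I_j|}\le\exp(16/Q+256d_j).$$
Since $a$ is good and $Q\ge1000$, for each $1\le n\le N+2-a$,
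$$\mathbb P(\xi_a+\dots+\xi_{a+n-1}\ge n/2)\le4^{-n}e^{272n/Q}\le3^{-n}.$$
With probability at least $1/2$, none of these events occurs. The sums are integers, so in that case
$$\xi_a+\dots+\xi_{a+n-1}\le\max\{n-2,0\}\quad\text{for all such }n.\tag{11}$$

**The level does not drop.** Suppose (11) holds and the level first falls below $m$ in $I_b$. Each piece $I_j$ with $a<j<b$ changes the level by at least $1-\xi_j$. Indeed, if $\xi_j=0$, it contains a promotion and no timeout. Otherwise the change is at least $-X_j\ge1-\xi_j$.

For $j\in\{a,b\}$, the relevant part of $I_j$ changes the level by at least $-\xi_j$. With $n=b-a+1$, the total change is at least $\max\{n-2,0\}-\sum_{j=a}^b\xi_j\ge0$. This contradicts the drop.

The claimed probability follows from $(1-1/e)/2\ge1/4$. $\square$

*Proof of Lemma 7.* Let $C_j$ and $\Sigma_j$ be the contributions of scout $j$ to $C$ and $\Sigma$.

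Group some of the rounds offered to scout $m$ into *attempts*. The first attempt begins at the first offered round. An attempt ends when its net gain first reaches $H$, or when the offered rounds run out. The next attempt begins at the first later offered round that finds the scout at level zero.

Given its starting round, an attempt is a fixed interval. By Lemma 6, each attempt is the last with conditional probability at least $1/4$, so their expected number is at most $4$. Every prefix of an attempt has net gain at most $H+1$.

The scout takes every offered round outside the attempts. Because attempts begin only at level zero, these rounds form a suffix, possibly empty, of each stage. Applying (9) to these suffixes, stopped at $\tau$, gives
$$\mathbb E\sum_{t\le\tau,\ t\text{ offered to }m}\tilde g_t\le4(H+1)+\mathbb EC_m+(Q+1)\mathbb E\Sigma_m.$$
For a scout $j<m$, apply (9) to its whole stages, stopped at $\tau$, using its own net gain. The expected net gain over the rounds it takes is at most $\mathbb EC_j+(Q+1)\mathbb E\Sigma_j$.

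Every scout round is either taken by exactly one scout $j<m$ or offered to scout $m$. Restoring the switching penalties costs at most $\sum_{j\le m}Qy_jS_\tau\le2Qy_mS_\tau$. By (10),
$$\tfrac14\,\text{ANCHORREG}\le4(H+1)+\mathbb EC+(Q+1)\mathbb E\Sigma+2Qy_m\,\mathbb ES_\tau.$$
The alarm rule and (2) give $C\le(140+Q)B\le2QB$. Lemma 2 then gives $(Q+1)\mathbb E\Sigma\le9QB$. Finally, $n_m\le L$ implies $B\le L\theta_m$, and $H\le9Q^8L\theta_m$. Substituting these bounds proves the lemma. $\square$

## B PROOF OF THE LOWER BOUND

*Proof of Theorem 2.* We concatenate rare-event instances in the style of Bubeck et al. (2013). Put $n=\lfloor T/(S+1)\rfloor\ge K$ and $p=K/(4n)$. Use $S+1$ segments of length $n$, with zero losses in any remaining rounds.

In each segment, choose an action $i$ uniformly and independently. Its loss is $-\sigma p^{-1/\alpha}$ with probability $p$ and zero otherwise. All other losses are zero. Assumption 1 holds, and each other action has gap $\sigma p^{1-1/\alpha}$. Let $u$ follow the chosen actions.

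Within a segment, couple the learner with a copy that observes only zeros there. The copy's actions are independent of $i$. The two can differ only after the copy plays $i$ in a round with nonzero loss, which happens with probability at most $np/K=1/4$. Thus $\mathbb P(a_t=i)\le1/K+1/4\le3/4$ in every round of the segment.

Averaged over the chosen actions, the regret is at least
$$\tfrac14(S+1)\,n\,\sigma p^{1-1/\alpha}\ge\tfrac18\,\sigma(S+1)K^{1-1/\alpha}n^{1/\alpha}.$$
Since $n\ge T/(2(S+1))$, some choice of actions attains the stated bound. $\square$
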